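\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\fro}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\title{A $D^{-2/3}$ barrier for bounded-degree max-LINSAT\\ of even arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In max-LINSAT, each constraint asks that a linear form in $k$ variables over
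$\F_q$ take one of $r$ prescribed values. If the constraints have distinct
scopes and every variable occurs at most $D$ times, one can always satisfy a
fraction $r/q+\Omega(1/D)$ of them. Kramer, Schubert and Eisert proved hardness
beyond $r/q+O(1/\sqrt D)$ and asked whether a classical or quantum algorithm
reaches that scale for $q>2$. We show that for even $k$ none does. For every
field and every $r$ we construct regular instances with distinct scopes whose
optimum is only $r/q+O(D^{-2/3})$. For fixed $k$, $q$ and $r<q/2$ the exponent
is optimal: a randomized classical polynomial-time algorithm attains
$r/q+\Omega(D^{-2/3})$ on every instance with distinct scopes. Linear equations
of even arity thus have guaranteed advantage $\Theta(D^{-2/3})$ over every
finite field except $\F_2$, where it is $\Theta(1/D)$. For odd arity the
guaranteed advantage is $\Theta(1/\sqrt D)$ over every field, but over $\F_2$
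its prefactor is at most $k^{-1/2}$. The exponent remains undetermined only when
$k$ is even, $r>q/2$, and $q-r$ does not divide $q$.
\end{abstract}

\section{Introduction}

A random assignment satisfies a fraction $r/q$ of the constraints of a
max-LINSAT instance in expectation. When each variable occurs in at most $D$
constraints, and no two constraints use the same set of variables, one can do
better. H\r{a}stad's greedy method gains $\Omega(1/D)$~\cite{Hastad}. For
Boolean equations of odd arity, the quantum algorithm of Farhi, Goldstone and
Gutmann~\cite{FGG} improved on this, and Barak et al.~\cite{Barak} then obtained
the optimal gain $\Omega(1/\sqrt D)$ classically. Decoded quantum
interferometry (DQI)~\cite{DQI} has since drawn attention to the same problem
over larger fields.

Kramer, Schubert and Eisert~\cite{KSE} extended Trevisan's degree
reduction~\cite{Trevisan} to all finite fields. They showed that for arity
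$k\ge3$ it is $\mathsf{NP}$-hard, under randomized reductions, to satisfy more
than a fraction $r/q+O(1/\sqrt D)$ of the constraints. For $q>2$ the best
guarantee they record is $r/q+\Omega(1/D)$. Their second open question is how
to close this gap. They suggest two routes to $1/\sqrt D$: an extension of the
algorithm of Barak et al., and DQI with a quantum decoder.

Over $\F_2$, an advantage of order $1/\sqrt D$ is impossible for even arity,
because Max-Cut on a complete graph has advantage only $O(1/D)$~\cite{Barak}.
That example consists of the constraints $x_u\ne x_v$, and these are equations
only when $q=2$. It says nothing about equations over $\F_3$, or about most
other pairs $(q,r)$. We find that for these the answer can lie strictly between
the two known scales.

We prove three results. All concern instances with distinct scopes and fixed
$k,q,r$. As in~\cite{KSE}, we measure the satisfied fraction of \emph{all}
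constraints.

First, for every even $k$ and every $(q,r)$ we construct regular instances with
optimum at most $r/q+qD^{-2/3}$ (Theorem~\ref{thm:construction}). For even
arity this lowers the ceiling on worst-case guarantees by a power of $D$. It
needs no complexity assumption and applies to quantum algorithms too. The
acceptance sets can be translates of any given set, such as an interval or the
quadratic residues.

Second, we show that the ceiling cannot be lowered further when $r<q/2$. A
randomized classical algorithm attains $r/q+\Omega(D^{-2/3})$, with no
logarithmic loss and no triangle-freeness assumption
(Theorem~\ref{thm:algorithm}). This covers linear equations over every field
other than $\F_2$.

Third, we treat odd arity. A short reduction to the theorem of Barak et al.\
gives advantage $\Theta(1/\sqrt D)$ over every field
(Proposition~\ref{prop:odd}). Here the ceiling can still be lowered in the
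prefactor: over $\F_2$ the best constant is at most $k^{-1/2}$
(Proposition~\ref{prop:prefactor}). Table~\ref{tab} collects the exponents,
including the one range that we do not settle.

\section{Preliminaries}

\subsection{Problem definitions}

\begin{definition}[Simple instances]
Let $k\ge2$ and $1\le r\le q-1$. An instance of max-E$k$-LINSAT$(q,r)$ consists
of $m\ge1$ constraints on variables $x_v\in\F_q$, each of the form
$\sum_{v\in S}B_vx_v\in F$ with $|S|=k$, all $B_v\neq0$ and $|F|=r$. The set
$S$ is the \emph{scope} and $F$ is the \emph{acceptance set}. The instance is
\emph{simple} if its scopes are pairwise distinct. It has \emph{degree at most
$D$} if each variable lies in at most $D$ scopes, and it is
\emph{$(k,D)$-regular} if each lies in exactly $D$.
\end{definition}

Simplicity is also assumed in~\cite{Barak}. Some such condition is necessary:
if all $q$ translates of each constraint are present, every assignment satisfies
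a fraction exactly $r/q$.

\begin{definition}[Guaranteed advantage]
Put $\rho=r/q$. Let $f(x)$ be the number of constraints satisfied by $x$ minus
$\rho m$, and let $\OPT=\rho m+\max_xf(x)$. Define
\[
 \adv_{k,q,r}(D)=\inf\bigl(\OPT/m-\rho\bigr),
\]
where the infimum is over simple instances of degree at most $D$.
\end{definition}

Implied constants may depend on $k,q,r$. As in~\cite{Barak}, algorithms are
described with exact real arithmetic. Since $f\le m$, a guarantee
$\E f(x)\ge\gamma m$ gives $f(x)\ge\gamma m/2$ with constant probability after
$O(1/\gamma)$ repetitions.

\subsection{Earlier work}

\subsubsection{Bounded-degree guarantees}

The general algorithmic result for Boolean variables controls only the absolute
value of the advantage. The influence of a variable is the sum of the squared
coefficients of the monomials that contain it.

\begin{theorem}[{Barak et al.~\cite[Theorem 4.2]{Barak}}]\label{thm:barak}
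There is a universal constant $C$ with the following property. Given a
multilinear polynomial $g:\{\pm1\}^n\to\mathbb R$ of degree at most $k$ and
variance $1$, whose influences are at most $C^{-k}t^{-2}$ for some $t\ge1$, a
randomized algorithm finds with high probability a point $\xi$ with
$|g(\xi)|\ge t$. For fixed $k$ it runs in polynomial time.
\end{theorem}

For odd arity the sign is corrected by passing to $-\xi$. For even arity the
problem is one-sided, and its closest relatives are in spectral graph theory.

\subsubsection{One-sided bounds for graphs}

A $d$-regular graph on $n$ vertices with $d\le(1/2-\varepsilon)n$ has second
eigenvalue $\Omega_\varepsilon(d^{1/3})$. See Balla~\cite{Balla},
Ihringer~\cite{Ihringer}, and R\"aty, Sudakov and Tomon~\cite{RST}. This is
attained by strongly regular graphs, including those of Davis, Huczynska,
Johnson and Polhill~\cite{DHJP}. The proof combines a trade-off between
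positive and negative eigenvalues, like that of Bollob\'as and
Scott~\cite{BS} for discrepancy, with a Krein-type inequality for entrywise
squares. We borrow this idea. An eigenvalue bound does not by itself give an
assignment: for positive discrepancy, \cite{RST} obtains
$\Omega(d^{1/4}n/\log n)$ in the densest part of this range. Our algorithm has
to round without loss, and it has to work for irregular hypergraphs.

The matrices in Lemma~\ref{lem:spectrum} are classical. They are blocks of the
adjacency matrices of the affine polar graphs $VO_4^\pm(s)$~\cite{BvM}, with
one direction removed. What our construction adds is a way to combine both
signs on a single vertex set, so as to fit an arbitrary acceptance set.

\subsubsection{Two standard estimates}

Weil's bound~\cite[Theorem 5.41]{LN} states that if $s$ is odd, $\chi$ is the
quadratic character of $\F_s$, and $g\in\F_s[X]$ is squarefree of degree
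$d\ge1$, then $|\sum_{\theta\in\F_s}\chi(g(\theta))|\le(d-1)\sqrt s$.

Hypercontractivity~\cite[Theorem 10.21]{OD} states that if
$g:\F_q^n\to\mathbb R$ is a sum of functions of at most $k$ variables each,
then $\|g\|_i\le C_{i,k,q}\|g\|_2$ for all $2\le i<\infty$ under the uniform
measure.

\section{Instances of even arity with small optimum}

The construction has three ingredients.
\begin{enumerate}
\item A binary quadratic form over $\F_s$ gives a matrix of order $s^3$ whose
spectrum is bounded by $s$ on one side. The type of the form decides which
side.
\item In an $\F_p$-linear family of forms, the type can be prescribed
separately on each line through the origin.
\item Replacing the acceptance set by a cone over it makes its Fourier
coefficients real and constant on such lines. Each can then be matched with the
right type.
\end{enumerate}

\begin{theorem}[The $D^{-2/3}$ barrier]\label{thm:construction}
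Let $k\ge2$ be even, let $q$ be a power of the prime $p$, and let
$F\subset\F_q$ have size $1\le r\le q-1$. For every sufficiently large power
$s$ of $p$ there is a simple $(k,D)$-regular instance of
\textup{max-E$k$-LINSAT$(q,r)$} with $D=(1-1/p)\,s(s-1)^2$, whose acceptance
sets are translates of $F$, such that
\[
 \frac{\OPT}{m}\le\frac rq+\frac{q}{D^{2/3}} .
\]
\end{theorem}

Write $\omega=e^{2\pi i/p}$, let $\Tr_s:\F_s\to\F_p$ be the trace, and put
$\psi(z)=\omega^{\Tr_s(z)}$. A quadratic form on $\F_s^2$ is \emph{hyperbolic}
if it is a product of two independent linear forms, and \emph{elliptic} if it
has no nontrivial zero. In both cases its polar form
$Q(u+u')-Q(u)-Q(u')$ is nondegenerate. Let $\Gamma=\F_s\times\F_s^2$.

\begin{lemma}[One-sided spectrum]\label{lem:spectrum}
For $v,v'\in\Gamma$ with $v-v'=(a,u)$, let $M_Q(v,v')=\psi(Q(u)/a)$ if
$a\neq0$, and $M_Q(v,v')=0$ if $a=0$. Then $M_Q$ is Hermitian. If $Q$ is
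elliptic then $M_Q\preceq sI$, and if $Q$ is hyperbolic then
$-M_Q\preceq sI$.
\end{lemma}

\begin{proof}
Exchanging $v$ and $v'$ negates $Q(u)/a$, so $M_Q$ is Hermitian. Let
$\epsilon=1$ in the hyperbolic case and $\epsilon=-1$ in the elliptic case.
For $a\ne0$ we have $\sum_u\psi(Q(u)/a)=\epsilon s$. Indeed,
$\sum_u\psi(u_1u_2)=s$, and an elliptic form takes every nonzero value $s+1$
times.

The characters of $\Gamma$ diagonalize $M_Q$. Every linear functional on
$\F_s^2$ has the form $u\mapsto Q(u+u_0)-Q(u)-Q(u_0)$. After completing the
square, the eigenvalues are
\[
 \sum_{a\ne0}\sum_u\psi\Bigl(\frac{Q(u+au_0)}{a}+a\bigl(a_0-Q(u_0)\bigr)\Bigr)
 =\epsilon s\sum_{a\neq0}\psi\bigl(a(a_0-Q(u_0))\bigr),
 \qquad (a_0,u_0)\in\Gamma .
\]
Each equals $\epsilon s(s-1)$ or $-\epsilon s$. Hence
$-\epsilon M_Q\preceq sI$.
\end{proof}

\begin{lemma}[Prescribing types]\label{lem:types}
Let $\mathcal V$ be a finite vector space over $\F_p$, and label each of its
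one-dimensional subspaces ``elliptic'' or ``hyperbolic''. For every
sufficiently large power $s$ of $p$ there is an $\F_p$-linear map
$\tau\mapsto Q_\tau$ from $\mathcal V$ to quadratic forms on $\F_s^2$ such that
each $Q_\tau$ with $\tau\ne0$ has the type given by the label of $\F_p\tau$.
\end{lemma}

\begin{proof}
Let $\tau_1,\dots,\tau_N$ represent the one-dimensional subspaces. We first
find $\F_p$-linear maps $\alpha,\beta:\mathcal V\to\F_s$, with $\alpha$
injective, for which the elements $z_i=\beta(\tau_i)/\alpha(\tau_i)$ are
linearly independent over $\F_p$.

Regard the values of $\alpha$ and $\beta$ on a basis as indeterminates. The
linear forms $\alpha(\tau_i)$ are pairwise non-proportional. So for
$0\ne(c_i)\in\F_p^N$, the rational function
$\sum_ic_i\beta(\tau_i)/\alpha(\tau_i)$ has a pole along $\alpha(\tau_i)=0$
whenever $c_i\neq0$, and in particular it is nonzero. The product of the
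numerators of all these functions and of all the $\alpha(\tau_i)$ is a nonzero
polynomial over $\F_p$ that does not depend on $s$. Once $s$ exceeds its degree
it has a non-root over $\F_s$, which gives $\alpha$ and $\beta$.

For $\theta\in\F_s$ put
\[
 Q_\tau(u)=\alpha(\tau)(u_1^2+u_1u_2)+\theta\beta(\tau)u_2^2 .
\]
For $\tau\in\F_p^*\tau_i$ this is a nonzero multiple of
$u_1^2+u_1u_2+\theta z_iu_2^2$.

If $p=2$, this form is elliptic when $\Tr_s(\theta z_i)=1$ and hyperbolic
otherwise. As the $z_i$ are independent, every pattern of traces occurs for
some $\theta$.

If $p$ is odd, the form is hyperbolic when $\chi(1-4\theta z_i)=1$ and elliptic
when $\chi(1-4\theta z_i)=-1$. The $z_i$ are distinct and nonzero. Given signs
$\epsilon_i$, expand $2^{-N}\prod_i(1+\epsilon_i\chi(1-4\theta z_i))$ and sum
over $\theta$. By Weil's bound, at least $2^{-N}s-N\sqrt s-N$ values of
$\theta$ realize these signs, and this is positive for large $s$.
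\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
It suffices to treat $k=2$. For larger even $k$, replace each variable by the
sum of $k/2$ new variables of its own. This preserves simplicity, the degree
and the optimum.

\smallskip\noindent\emph{The cone.}
Let $\mathcal V=\F_p\times\F_q$, with the nondegenerate pairing
$\langle(c,y),(c',y')\rangle=cc'+\Tr_q(yy')$. Define
\[
 \Phi(c,y)=\one[c^{-1}y\in F]-\rho\quad(c\ne0),\qquad \Phi(0,y)=0,
\]
and expand $\Phi(z)=\sum_\tau\widehat\Phi(\tau)\omega^{\langle\tau,z\rangle}$.
The function $\Phi$ is real and invariant under multiplication by $\F_p^*$,
including $-1$. Hence $\widehat\Phi$ is real and constant on each set
$\F_p^*\tau$. Since $\sum_y\Phi(c,y)=0$ for all $c$, we have
$\widehat\Phi(c',0)=0$ for all $c'$. Parseval's identity and Cauchy--Schwarz
give
\begin{equation}\label{eq:l1}
 \sum_\tau|\widehat\Phi(\tau)|\le\sqrt{pq\,\rho(1-\rho)}\le q/2 .
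\end{equation}
Use Lemma~\ref{lem:types} to choose forms $Q_\tau$ that, for $\tau\ne0$, are
elliptic when $\widehat\Phi(\tau)>0$ and hyperbolic otherwise. By
Lemma~\ref{lem:spectrum},
\begin{equation}\label{eq:onesided}
 \widehat\Phi(\tau)M_{Q_\tau}\preceq|\widehat\Phi(\tau)|\,sI\qquad(\tau\neq0).
\end{equation}

\smallskip\noindent\emph{The instance.}
For $g=(a,u)\in\Gamma$ with $a\ne0$, the map $\tau\mapsto\Tr_s(Q_\tau(u)/a)$ is
$\F_p$-linear. So there is a unique $\gamma(g)=(c(g),b(g))\in\mathcal V$ with
\[
 \langle\tau,\gamma(g)\rangle=\Tr_s(Q_\tau(u)/a)\quad\text{for all }\tau,
\]
and $\gamma(-g)=-\gamma(g)$. Take one variable $x_v$ for each $v\in\Gamma$. For
each unordered pair $\{v,v'\}$ such that $g=v-v'=(a,u)$ has $a\neq0$ and
$c(g)\ne0$, impose
\[
 c(g)^{-1}(x_v-x_{v'})\in F-c(g)^{-1}b(g).
\]
Exchanging $v$ and $v'$ gives the same constraint, so the instance is well
defined and simple.

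To find the degree, note that $c(g)=\Tr_s(Q_{(1,0)}(u)/a)$ and that $Q_{(1,0)}$
is hyperbolic. This form is nonzero at $(s-1)^2$ points $u$. For each of them,
$s-s/p$ values of $a$ give a nonzero trace. The instance is therefore regular
of degree $D=(1-1/p)s(s-1)^2\ge s^3/8$, and $m=s^3D/2$.

\smallskip\noindent\emph{The optimum.}
Given an assignment $x$, put $\xi_\tau(v)=\omega^{-\langle\tau,(0,x_v)\rangle}$.
Sum over ordered pairs $(v,v')$ with different first coordinates. Pairs with
$c(v-v')=0$ contribute nothing, so
\[
 f(x)=\frac12\sum_{v,v'}\Phi\bigl(\gamma(v-v')+(0,x_v-x_{v'})\bigr)
 =\frac12\sum_{\tau\ne0}\widehat\Phi(\tau)\,\xi_\tau^*M_{Q_\tau}\xi_\tau
 \le\frac{qs^4}{4},
\]
by \eqref{eq:l1}, \eqref{eq:onesided} and $\|\xi_\tau\|^2=s^3$. Since
$s\le2D^{1/3}$, we get $f(x)/m\le qs/(2D)\le qD^{-2/3}$.
\end{proof}

\begin{corollary}[All degrees]\label{cor:upper}
For every even $k$ and all $(q,r)$, we have $\adv_{k,q,r}(D)=O(D^{-2/3})$, with
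a constant depending only on $q$.
\end{corollary}

\begin{proof}
Consecutive degrees in Theorem~\ref{thm:construction} differ by a factor of at
most $8p^3$. Use the largest one that does not exceed $D$.
\end{proof}

\begin{remark}[Complements of subgroups]\label{rem:clique}
If $q-r$ divides $q$, the familiar complete-graph example is stronger. Let $G$
be an additive subgroup of order $q-r$, and impose $x_u-x_v\notin G$ on all
pairs among $D+1$ variables. At most $\rho(D+1)^2/2$ pairs lie in different
cosets of $G$, so $\OPT/m\le\rho+\rho/D$. Padding as above gives
$\adv_{k,q,r}(D)\le\rho/D$ for all even $k$. This includes $r=q/2$, so the
hypothesis $r<q/2$ in Theorem~\ref{thm:algorithm} cannot be relaxed to
$r\le q/2$.
\end{remark}

\begin{remark}[Relation to gap hardness]
The theorem of~\cite{KSE} holds even under the promise that the instance is
nearly satisfiable. Our instances are far from satisfiable. They limit
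guarantees on the satisfied fraction that hold for all simple instances, such
as those of~\cite{Hastad,FGG,Barak}. They do not strengthen the promise
version, and they do not bound the ratio of an algorithm's value to $\OPT$.
\end{remark}

\section{Algorithms for bounded-degree instances}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Arity & Acceptance sets & Classical algorithm & Limit for every algorithm\\
\midrule
even & $r<q/2$ & $\Omega(D^{-2/3})$, Thm.~\ref{thm:algorithm}
     & $O(D^{-2/3})$, Cor.~\ref{cor:upper}\\
even & $(q-r)\mid q$ & $\Omega(D^{-1})$, \cite{Hastad}, Rem.~\ref{rem:greedy}
     & $O(D^{-1})$, Rem.~\ref{rem:clique}\\
even & $r>q/2$, $(q-r)\nmid q$ & $\Omega(D^{-1})$, \cite{Hastad}, Rem.~\ref{rem:greedy}
     & $O(D^{-2/3})$, Cor.~\ref{cor:upper}\\
odd  & all $r$ & $\Omega(D^{-1/2})$, Prop.~\ref{prop:odd}
     & $O(D^{-1/2})$, Prop.~\ref{prop:odd}\\
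\bottomrule
\end{tabular}
\caption{Guaranteed advantage over $r/q$ on simple instances of degree at most
$D$, for fixed $k\ge2$, $q$ and $r$. Only the third row has a gap, and it does
not occur for $q\le4$.}
\label{tab}
\end{table}

\subsection{Even arity}

\begin{theorem}[Matching the barrier]\label{thm:algorithm}
Fix an even $k\ge2$, a prime power $q$, and $1\le r<q/2$. A randomized
polynomial-time algorithm, given a simple instance of
\textup{max-E$k$-LINSAT$(q,r)$} of degree at most $D$, returns an assignment
that satisfies an expected fraction $r/q+\Omega(D^{-2/3})$ of the constraints.
Consequently $\adv_{k,q,r}(D)=\Theta(D^{-2/3})$.
\end{theorem}

The algorithm first tries to move a random assignment a small step in a
favourable direction. We show that this can fail only if a matrix built from
the instance is dominated by its large negative eigenvalues. In that event we
round the entrywise square of its negative part, which works because each
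centred constraint has positive third moment.

\paragraph{Notation.}
Call $g:\F_q^S\to\mathbb R$ \emph{pure on $S$} if averaging it over any one
variable of $S$ gives the zero function. Expectations and $L^2$ norms of
functions refer to the uniform measure. We use the following rule repeatedly:
a product has mean zero if some variable occurs in only one factor and that
factor is pure.

For a scope $S$, let $\phi_S$ be the indicator of its constraint minus $\rho$.
For other $k$-sets let $\phi_S=0$. Thus $f=\sum_S\phi_S$. For every scope,
$\phi_S$ is pure, because the coefficients of the constraint are nonzero, and
\begin{equation}\label{eq:moments}
 |\phi_S|\le1,\qquad \E\phi_S^2=\nu:=\rho(1-\rho),\qquad
 \E\phi_S^3=(1-2\rho)\nu .
\end{equation}

A \emph{weighting} is a family $w=(w_S)$ of pure functions, one on each
$k$-set. It need not be supported on the scopes. Put
$\langle\phi,w\rangle=\sum_S\E[\phi_Sw_S]$ and $\|w\|^2=\sum_S\|w_S\|^2$.

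Write $k=2j$ and call a set of $j$ variables a \emph{half-set}. The
\emph{flattening} of $w$ is the symmetric matrix $M_w$, indexed by pairs
$(U,a)$ with $U$ a half-set and $a\in\F_q^U$, with entries
\[
 M_w\bigl((U,a),(V,b)\bigr)=
 \begin{cases}q^{-j}\,w_{U\cup V}(a,b)&\text{if }U\cap V=\emptyset,\\
 0&\text{otherwise.}\end{cases}
\]
We write $M_{UV}$ for the $(U,V)$ block of a matrix $M$, and
$\|\cdot\|_\fro$ for the Frobenius norm. For disjoint $U,V$ we have
$\|(M_w)_{UV}\|_\fro=\|w_{U\cup V}\|$, so $\|M_w\|_\fro^2\le2^k\|w\|^2$.
Moreover
\begin{equation}\label{eq:triangles}
 \tr(M_\phi M_w^2)=\sum_{U,V,W}\E[\phi_{U\cup V}\,w_{V\cup W}\,w_{W\cup U}],
\end{equation}
where the sum is over ordered triples of pairwise disjoint half-sets.

\begin{lemma}[Resampling]\label{lem:resample}
Let $k$ be even, let $r$ be arbitrary, and let $K\ge1$ and $L\ge D^{2/3}$.
Suppose we are given a simple instance of degree at most $D$ and a weighting
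$w$ such that
\begin{enumerate}
\item[\textup{(i)}] $\|w\|^2\le Km$, and $\sum_{S\ni v}\|w_S\|^2\le KD$ for
every variable $v$;
\item[\textup{(ii)}] $\langle\phi,w\rangle\ge m/K$;
\item[\textup{(iii)}] $\tr(M_\phi M_w^2)\ge-KLm$.
\end{enumerate}
Then one can sample in polynomial time an assignment $x$ with
$\E f(x)=\Omega_{k,q,K}(m/L)$.
\end{lemma}

\begin{proof}
Constants in this proof depend on $k,q,K$. Let $t=\kappa/L$ for a small
constant $0<\kappa\le1$, so that $t\sqrt D\le1$. For an assignment $y$ and a
value $c\in\F_q$ put
\[
 h_v(y,c)=\sum_{S\ni v}w_S(y_{S\setminus v},c),\qquad
 H_v(y)=\max_c|h_v(y,c)|,\qquad
 \tilde h_v=h_v\,\one[tH_v\le1].
\]
Both $h_v$ and $\tilde h_v$ have mean zero in $c$. By (i) and
hypercontractivity, $\|H_v\|_i=O(\sqrt D)$ for each fixed $i$.

\smallskip\noindent\emph{The sample.}
Draw $y$ uniformly. Independently let $\sigma=1/2$ with probability $8/9$ and
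$\sigma=-1$ otherwise, so that $\E\sigma=\E\sigma^2=1/3$ and $\E\sigma^3=0$.
(Cancelling a cubic term with these weights is a device
from~\cite{KN,Barak}.) Then treat the variables independently. With probability
$1/2$ set $x_v=y_v$. Otherwise draw $x_v=c$ with probability
$(1+\sigma t\tilde h_v(y,c))/q$.

Let $z$ be another uniform assignment. In each scope $T$, condition on the set
$J$ of redrawn variables. By purity of $\phi_T$,
\[
 2^k\,\E[f(x)\mid\sigma]=\sum_{i=1}^k(\sigma t)^i\tilde a_i,\qquad
 \tilde a_i=\sum_T\sum_{\substack{J\subseteq T\\|J|=i}}
 \E_{y,z}\Bigl[\phi_T(z_J,y_{T\setminus J})\prod_{v\in J}\tilde h_v(y,z_v)\Bigr].
\]
H\"older's inequality gives $|\tilde a_i|=O(D^{i/2}m)$, so the terms with
$i\ge4$ total $O(t^4D^2m)$. Define $a_i$ like $\tilde a_i$, with $h_v$ in place
of $\tilde h_v$. We have
\[
 |h_v-\tilde h_v|\le t^3H_v^4,\qquad
 |h_uh_v-\tilde h_u\tilde h_v|\le t^2H_uH_v(H_u^2+H_v^2).
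\]
Averaging over $\sigma$ therefore yields
\begin{equation}\label{eq:expansion}
 2^k\,\E f(x)=\tfrac13ta_1+\tfrac13t^2a_2+O(t^4D^2m).
\end{equation}
Pure functions on distinct sets are orthogonal, so
$a_1=k\langle\phi,w\rangle$.

\smallskip\noindent\emph{The quadratic term.}
For $J=\{u,v\}$, expand $h_uh_v$ as a sum over $S\ni u$ and $S'\ni v$. If
$v\in S$, then $y_v$ occurs only in $w_S$ and the term vanishes. The same holds
if $u\in S'$. Hence
\[
 a_2=\frac12\sum_{T,S,S'}|(T\cap S)\setminus S'|\;|(T\cap S')\setminus S|\;
 \E[\phi_Tw_Sw_{S'}].
\]
A term can be nonzero only if no variable lies in exactly one of $T,S,S'$. In
that case
\[
 T=Z\cup U\cup V,\qquad S=Z\cup U\cup W,\qquad S'=Z\cup V\cup W
\]
with $Z,U,V,W$ pairwise disjoint and $|U|=|V|=|W|=(k-|Z|)/2$. By
\eqref{eq:triangles}, the terms with $Z=\emptyset$ sum to
$\frac12j^2\tr(M_\phi M_w^2)$.

Fix $Z\neq\emptyset$. Consider the matrices indexed by sets of size $(k-|Z|)/2$
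with entries $X_{UV}=\one[Z\cup U\cup V\text{ is a scope}]$ and
$Y_{UV}=\|w_{Z\cup U\cup V}\|$, both taken to be zero unless the union has size
$k$. The terms with this $Z$ have total absolute value at most
\[
 k^2\tr(XY^2)\le k^2\|X\|_\fro\|Y\|_\fro^2
 \le k^2\sqrt{2^kD}\cdot2^k\sum_{S\supseteq Z}\|w_S\|^2 .
\]
Summing over $Z$ gives $O(\sqrt D\,m)$. With (iii) we conclude that
$a_2\ge-O(Lm)$.

Since $D^2\le L^3$, \eqref{eq:expansion} and (ii) now give
\[
 2^k\,\E f(x)\ge\Bigl(\frac{k\kappa}{3K}-O(\kappa^2)\Bigr)\frac mL .
\]
Choosing $\kappa$ small enough completes the proof.
\end{proof}

\begin{remark}\label{rem:greedy}
Take $w=\phi$ and $L=D$. Each of the at most $2^km$ relevant pairs $(U,V)$ in
\eqref{eq:triangles} extends to at most $D$ nonzero terms, so (iii) holds. This
recovers the guarantee $\Omega(1/D)$ for even $k$ and all $r$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
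Put $L=D^{2/3}$. Let $d_U$ be the number of scopes that contain the half-set
$U$. For every variable $v$,
\begin{equation}\label{eq:degsum}
 \sum_{U\ni v}d_U\le2^kD .
\end{equation}
Call $U$ \emph{heavy} if $d_U\ge L$. Call a scope \emph{splittable} if it is a
union of two heavy half-sets.

\smallskip\noindent\emph{Case 1: at least half of the scopes are not
splittable.}
Let $w_S=\phi_S$ for those scopes and $w_S=0$ otherwise. Conditions (i) and
(ii) of Lemma~\ref{lem:resample} are immediate. In a nonzero term of
\eqref{eq:triangles} there are at most $2^km$ choices for $(V,W)$, and one of
$V,W$ is not heavy. Both $U\cup V$ and $U\cup W$ are scopes, so there are fewer
than $L$ choices for $U$. This gives (iii), and the lemma applies.

\smallskip\noindent\emph{Spectral decomposition.}
Assume from now on that at least half of the scopes are splittable. Let $A$ be
$M_\phi$ with the rows and columns of all non-heavy half-sets set to zero. Then
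$\nu m\le\|A\|_\fro^2\le2^km$. Write $A=\sum_\lambda\lambda\Pi_\lambda$ for its
spectral decomposition, and put
\[
 P=\sum_{\lambda<-L}|\lambda|\,\Pi_\lambda,\qquad
 R=A+P=\sum_{\lambda\ge-L}\lambda\,\Pi_\lambda .
\]
Both matrices are supported on heavy half-sets. They satisfy
\begin{equation}\label{eq:spectral}
 0\preceq P\preceq A^2/L,\quad R^2\preceq A^2,\quad
 \tr(AR)=\|R\|_\fro^2,\quad \tr(AR^2)\ge-L\|A\|_\fro^2 .
\end{equation}
The diagonal block $(A^2)_{UU}$ has trace $\sum_V\|A_{UV}\|_\fro^2\le d_U$.
Therefore
\begin{equation}\label{eq:diag}
 \tr P_{UU}\le d_U/L,\qquad\sum_V\|R_{UV}\|_\fro^2\le d_U .
\end{equation}
Positive semidefiniteness gives
$\|P_{UV}\|_\fro^2\le\tr P_{UU}\cdot\tr P_{VV}$. For heavy $U,V$ it follows
that
\begin{equation}\label{eq:block}
 \|R_{UV}\|_\fro\le1+\sqrt{d_Ud_V}/L\le2\sqrt{d_Ud_V}/L .
\end{equation}
Set $\varepsilon=(1-2\rho)/4$, which is positive because $r<q/2$.

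\smallskip\noindent\emph{Case 2: $\|R\|_\fro\ge\varepsilon\|A\|_\fro$.}
The columns of $R$ lie in the column space of $A$, so they are pure on every
half-set. The same holds for the rows. Thus for disjoint $U,V$ the block
$R_{UV}$, read as a function on $\F_q^{U\cup V}$, is pure. Define a weighting
by
\[
 w_S=q^j\sum_{\{U,V\}}R_{UV},
\]
where the sum is over the partitions of the $k$-set $S$ into two heavy
half-sets.

We have $\|w_S\|^2\le2^k\sum_{\{U,V\}}\|R_{UV}\|_\fro^2$. Hence
$\|w\|^2\le2^k\|R\|_\fro^2\le4^km$. By \eqref{eq:diag} and \eqref{eq:degsum},
also $\sum_{S\ni v}\|w_S\|^2\le4^kD$. This is (i). Condition (ii) follows from
\[
 \langle\phi,w\rangle=\tfrac12\tr(AR)=\tfrac12\|R\|_\fro^2
 \ge\tfrac12\varepsilon^2\nu m .
\]

For (iii) we must allow for the different ways of splitting a $k$-set. We claim
that $\Delta=M_w-R$ has operator norm $O(L)$. Fix a half-set $X$ and consider
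the blocks $\Delta_{XY}$.
\begin{itemize}
\item If $Y$ meets $X$, then $\Delta_{XY}=-R_{XY}$.
\item If $Y$ is disjoint from $X$, then $\Delta_{XY}$ is a sum of blocks
$R_{UV}$ with their entries rearranged. There is one term for each partition
$\{U,V\}\ne\{X,Y\}$ of $X\cup Y$ into heavy half-sets.
\end{itemize}
Every term in block row $X$ thus comes from a pair $\{U,V\}$ of heavy half-sets
that both meet $X$. Each pair occurs at most once, since together with $X$ it
determines $Y$. Rearranging entries preserves the Frobenius norm. Using
\eqref{eq:block}, \eqref{eq:degsum}, and $\sqrt{d_U}\le d_U/\sqrt L$ for heavy
$U$, we obtain
\[
 \sum_Y\|\Delta_{XY}\|_\fro
 \le\frac2L\Biggl(\sum_{\substack{U\text{ heavy}\\U\cap X\ne\emptyset}}
 \sqrt{d_U}\Biggr)^{2}
 \le\frac2L\Bigl(\frac{j2^kD}{\sqrt L}\Bigr)^2=O(D^2/L^2)=O(L).
\]
The operator norm of a symmetric block matrix is at most its largest row sum of
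block norms. This proves the claim.

Now $M_w^2=R^2+M_w\Delta+\Delta R$. Also $\tr(M_\phi R^2)=\tr(AR^2)$, because
$R$ is supported on heavy half-sets. By \eqref{eq:spectral},
\[
 \tr(M_\phi M_w^2)\ge-L\|A\|_\fro^2
 -\|\Delta\|_{\mathrm{op}}\|M_\phi\|_\fro\bigl(\|M_w\|_\fro+\|R\|_\fro\bigr)
 \ge-O(Lm).
\]
So Lemma~\ref{lem:resample} applies again.

\smallskip\noindent\emph{Case 3: $\|R\|_\fro<\varepsilon\|A\|_\fro$.}
Let $0<\delta<1$ be a small constant. Abbreviate indices as $\alpha=(U,a)$ and
$\beta=(V,b)$, with $U,V$ heavy. Draw a centred Gaussian vector $(g_\alpha)$
with covariance
\[
 C_{\alpha\beta}=\frac{\delta L\,P_{\alpha\beta}}{\sqrt{d_Ud_V}} .
\]
This matrix is positive semidefinite, and $|C_{\alpha\beta}|\le\delta$ by
\eqref{eq:diag}. Put $G_U(a)=\cos g_\alpha-\E\cos g_\alpha$. The Gaussian
characteristic function gives
\begin{equation}\label{eq:cos}
 \E[G_U(a)G_V(b)]
 =e^{-(C_{\alpha\alpha}+C_{\beta\beta})/2}(\cosh C_{\alpha\beta}-1)
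 =\tfrac12C_{\alpha\beta}^2\,(1+O(\delta)).
\end{equation}
Let $G_U^\circ=\prod_{v\in U}(I-\E_v)\,G_U$, where $\E_v$ averages over the
variable $v$. This is the orthogonal projection of $G_U$ onto the pure
functions, and $|G^\circ_U|\le2^{j+1}$.

Independently, mark each heavy half-set $U$ with probability $\delta d_U/D$.
Call $U$ \emph{selected} if it is marked and meets no other marked half-set.
By \eqref{eq:degsum}, for disjoint heavy $U,V$,
\begin{equation}\label{eq:select}
 \Pr[U,V\text{ both selected}]=\frac{\delta^2d_Ud_V}{D^2}\,(1+O(\delta)).
\end{equation}
For each selected $U$, draw $x_U$ with density $1+2^{-j-1}G_U^\circ$ relative
to the uniform measure. Draw all other variables uniformly. Given the Gaussian
vector and the selection, these draws are independent.

Condition on the Gaussian vector and the selection, and expand the product of
the densities. Each term is pure on a union of selected half-sets, so it is
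orthogonal to $\phi_S$ unless that union is $S$. If $S=U\cup V$ with $U,V$
selected, the conditional mean of $\phi_S(x)$ is
\[
 2^{-k-2}\,\E_{a,b}[\phi_S(a,b)G_U^\circ(a)G_V^\circ(b)]
 =2^{-k-2}q^{-j}\sum_{a,b}A_{\alpha\beta}\,G_U(a)G_V(b),
\]
where the projections may be dropped because $\phi_S$ is pure. For all other
scopes it is zero. Now average using \eqref{eq:cos} and \eqref{eq:select}. The
factors $d_Ud_V$ cancel, leaving
\begin{equation}\label{eq:value}
 \E f(x)=2^{-k-4}q^{-j}\delta^4\,\frac{L^2}{D^2}
 \sum_{\alpha,\beta}A_{\alpha\beta}P_{\alpha\beta}^2(1+\eta_{\alpha\beta}),
 \qquad|\eta_{\alpha\beta}|=O(\delta).
\end{equation}
Fix $\delta$, depending only on $k$ and $\rho$, so that all
$|\eta_{\alpha\beta}|\le\varepsilon$.

By \eqref{eq:moments}, $|A_{\alpha\beta}|\le q^{-j}$ and
$\sum A_{\alpha\beta}^3=q^{-j}(1-2\rho)\|A\|_\fro^2
=4\varepsilon q^{-j}\|A\|_\fro^2$. Since $P+A=R$ and
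$\|P\|_\fro\le\|A\|_\fro$,
\[
 \sum_{\alpha,\beta}|P_{\alpha\beta}^2-A_{\alpha\beta}^2|
 \le\|R\|_\fro\|P-A\|_\fro\le2\varepsilon\|A\|_\fro^2 .
\]
The sum in \eqref{eq:value} is therefore at least
$(4\varepsilon-2\varepsilon-\varepsilon)q^{-j}\|A\|_\fro^2
\ge\varepsilon q^{-j}\nu m$. As $L^2/D^2=D^{-2/3}$, we get
$\E f(x)=\Omega(D^{-2/3}m)$.

\smallskip
The matrix $A$ has $O(m)$ nonzero rows, so the case distinction and the
sampling take polynomial time. The matching upper bound is
Corollary~\ref{cor:upper}.
\end{proof}

\begin{remark}[Beyond linear constraints]
The proof uses only purity and \eqref{eq:moments}. It applies over any alphabet
of size $q$ to constraints in which each setting of any $k-1$ variables leaves
exactly $r<q/2$ accepted values for the last one. In particular, a unique game
with $q\ge3$ labels on a simple graph of degree at most $D$ has value at least
$1/q+\Omega_q(D^{-2/3})$. By Theorem~\ref{thm:construction} this is sharp when
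$q$ is a prime power.
\end{remark}

\subsection{Odd arity}

\begin{proposition}[Odd arity over every field]\label{prop:odd}
For fixed odd $k\ge3$ and all $(q,r)$, we have
$\adv_{k,q,r}(D)=\Theta(D^{-1/2})$. On simple instances the lower bound is
attained in randomized polynomial time.
\end{proposition}

\begin{proof}
Draw two independent uniform assignments $y,z$. For $\xi\in\{\pm1\}^n$, draw
the $x_v$ independently with
\[
 \Pr[x_v=c]=\tfrac1q\bigl(1+\xi_v(\one[c=y_v]-\one[c=z_v])\bigr).
\]
With $\phi_S$ defined as before, purity shows that the mean of $f(x)$ is
\[
 g(\xi)=\sum_S\beta_S\prod_{v\in S}\xi_v,\qquad
 \beta_S=q^{-k}\sum_{J\subseteq S}(-1)^{|J|}\phi_S(z_J,y_{S\setminus J}).
\]
The $2^k$ summands of $\beta_S$ are orthogonal as functions of $(y,z)$. So for
each scope $\E\beta_S^2=2^kq^{-2k}\nu$, and $|\beta_S|\le1$. With constant
probability, $g$ then has variance $V=\sum_S\beta_S^2=\Omega(m)$. Its
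influences are at most $D$.

Apply Theorem~\ref{thm:barak} to $g/\sqrt V$ with $t=\sqrt{V/(C^kD)}$. To
ensure $t\ge1$, work with $O(D)$ disjoint copies of the instance and keep the
best copy at the end. We obtain $\xi$ with $|g(\xi)|=\Omega(m/\sqrt D)$. Since
$g$ is odd, one of $\pm\xi$ has positive value.

The upper bound is the usual random example. Take the complete $k$-partite
hypergraph with parts of size $N=\lfloor D^{1/(k-1)}\rfloor$, and translate
each acceptance set independently at random. Hoeffding's inequality and a union
bound over the $q^{kN}$ assignments give an instance with advantage
$O(N^{-(k-1)/2})=O(D^{-1/2})$.
\end{proof}

The exponent for odd arity is thus the one in~\cite{KSE}. The prefactor,
however, must tend to zero with the arity, at least over $\F_2$.

\begin{proposition}[Decay of the prefactor]\label{prop:prefactor}
For every $k\ge2$ there are simple $(k,D)$-regular systems of equations over
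$\F_2$, with $D$ arbitrarily large, such that $\OPT/m\le1/2+1/\sqrt{kD}$.
\end{proposition}

\begin{proof}
We use $\pm1$-valued variables and iterate the four-bit function of
Ambainis~\cite{Ambainis}. Let $g_0$ be a single variable, and let
\[
 g_{i+1}=\tfrac12\bigl((a+b)c+(a-b)d\bigr),
\]
where $a,b,c,d$ are copies of $g_i$ on disjoint variables. By induction:
\begin{itemize}
\item $g_i$ takes only the values $\pm1$;
\item its variables fall into $2^i$ classes, and each monomial contains exactly
one variable from each class;
\item each variable lies in a fraction $2^{-i}$ of the monomials;
\item all nonzero coefficients have the same magnitude.
\end{itemize}
If $g_i$ has $M$ monomials, that magnitude is $M^{-1/2}$ by Parseval's
identity.

Choose $i$ with $2^{i+1}\le k<2^{i+2}$. Let $H$ be a Hadamard matrix whose
order $N$ is a large power of two. Let $Y_1,\dots,Y_N,Z_1,\dots,Z_N$ be copies
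of $g_i$ on disjoint variables, and put $h=M\sum_{u,v}H_{uv}Y_uZ_v$. This
polynomial has $m=N^2M^2$ monomials, each with coefficient $\pm1$, and
$|h|\le MN^{3/2}$ everywhere. Each variable lies in $D=2^{-i}NM^2$ monomials.

Read each signed monomial as the equation that it equal $1$. The satisfied
fraction is $1/2+h/(2m)$, so
\[
 \frac{\OPT}m-\frac12\le\frac1{2M\sqrt N}=\frac1{\sqrt{2^{i+2}D}}
 \le\frac1{\sqrt{kD}} .
\]
To reach arity exactly $k$, replace each variable in one class of each $Y_u$ by
a product of $k-2^{i+1}+1$ new variables.
\end{proof}

\section{Discussion}

On simple instances, the gap between $1/D$ and $1/\sqrt D$ left open
in~\cite{KSE} closes in at least three different ways. The guaranteed advantage
has order $D^{-1/2}$ for odd arity. For even arity it has order $D^{-2/3}$ when
$r<q/2$, and order $D^{-1}$ when $q-r$ divides $q$. In each of these ranges a
classical algorithm attains the optimal exponent. For even arity, no choice of
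decoder can give DQI a worst-case guarantee of order $1/\sqrt D$, or even
$1/\sqrt{D\log D}$, on regular instances, because such assignments need not
exist. Three questions remain.

\begin{enumerate}
\item \textbf{Large acceptance sets.} For even $k$, $r>q/2$ and $(q-r)\nmid q$,
we know only that the advantage lies between $\Omega(1/D)$ and $O(D^{-2/3})$.
The first such pair is $(q,r)=(5,3)$. Case~3 of our proof fails there because
the third moment in \eqref{eq:moments} is negative. For dense graphs, Jin,
Milojevi\'c, Tomon and Zhang~\cite{JMTZ} overcame a similar obstacle: a regular
graph with very small second eigenvalue is close to a Tur\'an graph. This
suggests that the order $1/D$ occurs only in the setting of
Remark~\ref{rem:clique}.

\item \textbf{The prefactor for odd arity.} Proposition~\ref{prop:prefactor}
bounds the best guaranteed Boolean constant, $c^*(k)$ in~\cite{KSE}, by
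$k^{-1/2}$. On Gallager's random instances, the algorithms surveyed there
achieve the constant $1/\sqrt{2\pi}$. For large $k$, the difference between
worst-case and average-case constants is therefore not merely an artefact of
the analysis. We do not know whether $k^{-1/2}$ is the true order.

\item \textbf{Growing fields.} Our upper and lower bounds match only for fixed
$q$, and Lemma~\ref{lem:types} needs $s$ to be very large in terms of $q$. What
is the guaranteed advantage when $q$ grows polynomially with $D$?
\end{enumerate}

\end{document}
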